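\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}[thm]{Condition}
\newtheorem{exm}[thm]{Example}
\newcommand{\rr}{\mathbb R}
\newcommand{\R}{\mathcal R}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\ex}{\mathbf E}
\newcommand{\pr}{\mathbf P}
\newcommand{\e}{\varepsilon}

\title{On Relaxed Harvesting in Stochastic Environments:\\ Stopped Clocks and Limits of Strict Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stockbridge and Zhu obtained an optimal policy for a single-species harvesting problem by relaxing policies to random measures. This paper identifies all such relaxed policies, for any number of species, and shows when strict policies can approach them. The main tool concerns a general singular martingale problem on a compact space, with generators that satisfy the positive maximum principle on an algebra. Every relaxed solution with finite expected discounted control has the law of a time-changed ordinary controlled process. Given the past of the state, the two controls agree in mean up to a circulation. The integrability hypothesis cannot be dropped.

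For harvesting with continuous coefficients that vanish at the origin and satisfy a Lyapunov condition, it follows that relaxed policies are equivalent to ordinary policies run with a clock that the harvester may stop. For every bounded continuous price, one of these is optimal. If the per capita coefficients are locally Lipschitz, or are continuous with nondegenerate noise, the relaxed model is exactly the closure of the strict model, in the sense of occupation measures that record the entire past. On the other hand, for every H\"older exponent below one there is a noiseless two-species model whose relaxed value exceeds its strict value.

\medskip
\noindent{\bf Key Words.} Singular stochastic control, relaxed control, linear programming, time change, natural solution, chattering.

\medskip
\noindent{\bf AMS subject classification.} 93E20, 60J60, 60J25.
\end{abstract}

\section{Introduction}

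Consider $d$ interacting species which are harvested in a random environment. Let $X$ be the vector of population sizes and $Z$ the vector of cumulative harvests. Starting from $X(0-)=x_0\in\rr_+^d$ and $Z(0-)=0$, they evolve according to
\begin{equation}\label{sde}
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)-dZ(t),
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. A {\em strict policy} is a weak solution $(X,Z)$ of \eqref{sde} in which $X$ stays in $\rr^d_+$ and $Z$ is adapted, c\`adl\`ag and componentwise nondecreasing. Given a discount rate $r>0$ and a bounded continuous price vector $f:\rr_+^d\to\rr^d$, its revenue is
\begin{equation}\label{reward}
J=\ex\left[\int_{[0,\infty)}e^{-rt}f(X(t-))\cdot dZ(t)\right].
\end{equation}
Write $V_s(x_0)$ for the supremum of $J$. We do not stop the integral at extinction; this makes no difference when an extinct population cannot recover.

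If prices rise as stocks fall, it pays to split a harvest into ever smaller pieces, and the supremum need not be attained. This ``chattering'' was found by Alvarez \cite{Al} for one species. It was studied in \cite{SSZ} under regime switching and in \cite{ALO} for several species. Stockbridge and Zhu \cite{SZ} replaced $Z$ by a random measure, following the formulation of Kurtz and Stockbridge \cite{KS01}. For one species, and under a shape condition on the data, they exhibited an optimal relaxed policy. It takes the population down to a threshold in zero time, passing through all intermediate sizes, and then reflects it there.

The relaxed model is proposed in \cite{SZ} as a completion of the strict one. Its definition does not make this evident, since the random measure is not required to act where the population is or when the population moves (Example~\ref{ex-poisson}). Two questions therefore arise. Can every relaxed policy be carried out by instantaneous motions like the one in \cite{SZ}? Is every relaxed policy a limit of strict ones?

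We answer the first question affirmatively, in law, under Condition~\ref{cond-h} below. The answer comes from a theorem for general singular martingale problems with integrable control. For the second question the answer is yes if the per capita coefficients are locally Lipschitz, or are continuous with nondegenerate noise. It can be no for degenerate H\"older coefficients. The method is to enlarge the linear program of \cite{SZ} until its variables determine the law of the whole path, and then to realize every feasible point.

Write $|x|=\sum_i|x_i|$, and let $\|\cdot\|$ be the Euclidean norm of a vector or matrix. A harvest has a composition $\theta\in\Theta=\{\theta\in\rr^d_+:|\theta|=1\}$ and a size $z\ge0$, where $z=0$ means continuous harvesting. The admissible triples form the set $\R=\{(x,\theta,z):x\in\rr_+^d,\ z\theta\le x\}$. Define
\begin{align}
Ag(x)&=\tfrac12\operatorname{tr}\big(\sigma\sigma^T(x)\nabla^2g(x)\big)+b(x)\cdot\nabla g(x),\label{genA}\\
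Bg(x,\theta,z)&=-\int_0^1\theta\cdot\nabla g(x-vz\theta)\,dv.\label{genB}
\end{align}
For $z>0$ the last expression equals $(g(x-z\theta)-g(x))/z$.

\begin{cond}\label{cond-h}
The functions $b$ and $\sigma$ are continuous on $\rr^d_+$ and vanish at $0$. For some $a>1$, $\alpha\ge0$ and $0\le r'<r$, the function $w(x)=(1+|x|)^a$ satisfies $Aw\le\alpha+r'w$ on $\rr_+^d$.
\end{cond}

The inequality holds with $a$ near $1$ if $\sigma$ has linear growth and $\sum_ib_i(x)\le C+r''|x|$ for some $r''<r$. This covers logistic and competitive Lotka--Volterra models with linear noise. No uniqueness for \eqref{sde} is assumed.

\subsection{Formulation of the Relaxed Model}

We first give the definitions for a general pair of generators.

\begin{cond}\label{cond-g}
The spaces $E$ and $U$ are compact and metric. The set $\D\subset C(E)$ is an algebra which contains the constants and separates points. The operators $A:\D\to C(E)$ and $B:\D\to C(E\times U)$ are linear and satisfy the positive maximum principle: if $g\in\D$ attains its maximum at $x$, then $Ag(x)\le0$ and $Bg(x,u)\le0$ for all $u$. In particular, $A1=B1=0$.
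\end{cond}

A {\em relaxed solution} consists of an adapted c\`adl\`ag process $X$ in $E$ and an adapted random measure $\Gamma$ on $E\times U\times[0,\infty)$, finite on bounded time intervals, such that
\begin{equation}\label{mgp}
M_g(t)=g(X(t))-g(x_0)-\int_0^tAg(X(v))\,dv-\int_{E\times U\times[0,t]}Bg\,d\Gamma
\end{equation}
is a mean zero martingale for every $g\in\D$.

A more concrete description of singular motion is Kurtz's controlled martingale problem \cite{K90}. A {\em stopped-clock solution} consists of an adapted c\`adl\`ag process $Y$ with $Y(0)=x_0$ and a progressive process $\Lambda_s$ of subprobability measures on $U$, subject to two requirements. First, with $p(s)=1-\Lambda_s(U)$, the clock $\lambda(s)=\int_0^sp(v)\,dv$ tends to infinity almost surely. Second,
\begin{equation}\label{cmp}
g(Y(s))-\int_0^s\left[p(v)Ag(Y(v))+\int_UBg(Y(v),u)\,\Lambda_v(du)\right]dv
\end{equation}
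is a martingale for every $g\in\D$. Here $B$ acts only at the current state. The process seen in real time is
\begin{equation}\label{tc}
X^Y(t)=Y(\tau(t)),\qquad \tau(t)=\inf\{s:\lambda(s)>t\}.
\end{equation}
Following Costantini and Kurtz \cite{CK}, a process with the law of some $X^Y$ is called {\em natural}.

For the harvesting model, take $E=\rr^d\cup\{\infty\}$ and $U=\Theta\times[0,\infty]$, and let $\D$ be spanned by $1$ and $C^2_c(\rr^d)$. Extend $b$ and $\sigma$ continuously to $\rr^d$, and set \eqref{genA} and \eqref{genB} equal to zero when $x$ or $z$ is infinite. Then Condition~\ref{cond-g} holds. A {\em relaxed policy} is a relaxed solution with $X$ in $\rr^d_+$ and $\Gamma$ carried by $\R\times[0,\infty)$. Its revenue is $\ex\int e^{-rt}f(x)\cdot\theta\,d\Gamma$, and $V(x_0)$ denotes the supremum of this revenue.

Finally, a {\em stopped-clock policy} is a weak solution $(Y,p,\zeta)$ of
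\begin{equation}\label{ssde}
dY(s)=p(s)\,b(Y(s))\,ds+\sqrt{p(s)}\,\sigma(Y(s))\,dW(s)-d\zeta(s),\qquad Y(0-)=x_0,
\end{equation}
with $Y$ in $\rr_+^d$. The process $p$ is progressive with values in $[0,1]$, the clock $\lambda(s)=\int_0^sp\,dv$ tends to infinity, and $\zeta$ is adapted, c\`adl\`ag and componentwise nondecreasing with $\zeta(0-)=0$. The revenue is $\ex\int e^{-r\lambda(s)}f(Y(s-))\cdot d\zeta(s)$. Strict policies are the case $p\equiv1$. The initial move in \cite{SZ}, from $x_0$ to a threshold $b^*$, corresponds to $p=0$ and $\zeta(s)=s$ on $[0,x_0-b^*]$.

\begin{exm}\label{ex-poisson}
Let $d=1$, $b=\sigma=0$ and $x_0=1$. Let $X$ jump from $1$ to $0$ at a unit exponential time $T$, and put
$$\Gamma(dx\times dz\times dt)=I_{[0,1]}(x)\,dx\ \delta_0(dz)\ I_{[0,T]}(t)\,dt.$$
Then \eqref{mgp} is a martingale. Yet $\Gamma$ harvests while the population is constant, and its total mass $T$ may exceed the whole stock. No stopped-clock policy reproduces $(X,\Gamma)$ pathwise. However, $\Gamma$ is the compensator of a sweep from $1$ to $0$ performed at time $T$. The appropriate aim is thus to reproduce the law of $X$ and the mean of $\Gamma$ given the past of $X$. Compare the deterministic Example~1.1 of \cite{ARS}.
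\end{exm}

\section{Linear Programming Formulation and Main Results}

We begin by encoding the past in a compact variable. Let $q_0\equiv1$, and let $\{q_k:k\ge1\}$ be dense among the nonnegative functions in $C(E\times[0,1])$. The {\em history} of a c\`adl\`ag path $X$ is the path $H$ in $\HH=[0,1]^{\{0,1,\dots\}}$ given by
\begin{equation}\label{hist}
H_k(t)=\exp\left(-\int_0^tq_k(X(v),e^{-v})\,dv\right).
\end{equation}
The point $H(t)$ determines $t$ and the restriction of $X$ to $[0,t)$. It does not change during an instantaneous action.

With a relaxed solution we associate measures on $E\times\HH$ and $E\times U\times\HH$:
\begin{equation}\label{occ}
\mu_0(\Phi)=\ex\int_0^\infty e^{-rt}\Phi(X(t),H(t))\,dt,\qquad
\mu_1(\Phi)=\ex\int e^{-rt}\Phi(x,u,H(t))\,d\Gamma.
\end{equation}
For a stopped-clock solution, let $H^Y$ be the history of $X^Y$, let $\mu_0^Y$ be the first measure in \eqref{occ} for $X^Y$, and put
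$$\mu_1^Y(\Phi)=\ex\int_0^\infty\!\!\int_Ue^{-r\lambda(s)}\Phi\big(Y(s),u,H^Y(\lambda(s))\big)\,\Lambda_s(du)\,ds.$$
Let $\tilde\D$ be the span of the products $g(x)P(h)$, where $g\in\D$ and $P$ is a monomial in finitely many coordinates. Let $A$ and $B$ act on the variable $x$, and define
$$\tilde AG(x,h)=AG(x,h)-\sum_kq_k(x,h_0)\,h_k\,\partial_{h_k}G(x,h).$$
A pair of finite measures $(\mu_0,\mu_1)$ is {\em feasible} if, with $\mathbf 1=(1,1,\dots)$,
\begin{equation}\label{lp}
\int(r-\tilde A)G\,d\mu_0-\int BG\,d\mu_1=G(x_0,\mathbf 1),\qquad\forall G\in\tilde\D.
\end{equation}
A {\em circulation} is a probability measure $\pi$ on $E\times U$ such that $\int Bg\,d\pi=0$ for all $g\in\D$. For instance, if stocking were allowed, equal amounts of stocking and harvesting at one population size would form a circulation. Circulations can be added to $\Gamma$ without affecting \eqref{mgp}.

\begin{thm}\label{thm-general}
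Assume Condition~\ref{cond-g} and fix $r>0$.
\begin{enumerate}
\item[(a)] For every feasible pair there is a stopped-clock solution such that
$$\mu_0=\mu_0^Y,\qquad \mu_1=\mu_1^Y+\mu^\circ,\qquad \mu^\circ(dx\times du\times dh)=\pi_h(dx\times du)\,\nu(dh),$$
where $\nu$ is a finite measure and $\pi_h$ is a circulation for $\nu$-almost every $h$.
\item[(b)] Let $(X,\Gamma)$ be a relaxed solution such that
\begin{equation}\label{int}
\ex\int e^{-rt}\,d\Gamma<\infty.
\end{equation}
Then the pair \eqref{occ} is feasible, and the process $X^Y$ supplied by {\rm(a)} has the same law as $X$. In particular, $X$ is natural.
\item[(c)] Let $(X,\Gamma)$ be a relaxed solution with $\Gamma$ carried by $F\times[0,\infty)$, where $F\subset E\times U$ is closed and carries no circulation. Then \eqref{int} holds automatically and $\mu^\circ=0$.
\end{enumerate}
\end{thm}

Since $\mu_0^Y=\mu_0$ and $\mu_1^Y\le\mu_1$, any restriction on where $A$ and $B$ may act is inherited by $Y$. Example~\ref{ex-nonint} shows that (b) fails without \eqref{int}.

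In the harvesting model, call a feasible pair {\em admissible} if $\mu_0$ is carried by $\rr^d_+\times\HH$ and $\mu_1$ by $\R\times\HH$. The {\em outcome} of such a pair, or of a relaxed policy, is $(\mu_0,m)$, where $m_i$ is the $(x,h)$-marginal of $\theta_i\mu_1$. The outcome of a stopped-clock policy consists of the measure $\mu_0$ of $X^Y$ and the measures
\begin{equation}\label{mclock}
m_i(\Phi)=\ex\int_{[0,\infty)}e^{-r\lambda(s)}\Phi\big(Y(s-),H^Y(\lambda(s))\big)\,d\zeta_i(s).
\end{equation}
In every case the revenue is $\int f\cdot dm$. An outcome determines the law of the population process, as shown in Section~3, and the revenue under every price that depends on the past of that process. Outcomes are given the topology of weak convergence of finite measures on $\rr^d_+\times\HH$.

Let $V_{lp}(x_0)$ be the supremum of $\int f\cdot\theta\,d\mu_1$ over the admissible pairs of the program \eqref{lp} with the variable $h$ deleted. This is the analogue of the program in \cite{SZ}.

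\begin{thm}\label{thm-harvest}
Assume Condition~\ref{cond-h}.
\begin{enumerate}
\item[(a)] Relaxed policies, stopped-clock policies and admissible pairs have the same set $\OO$ of outcomes, and $\OO$ is nonempty, convex and compact. For every bounded continuous $f$, we have $V(x_0)=V_{lp}(x_0)$, and this value is attained by a stopped-clock policy. If every $f_i$ is nonincreasing in each coordinate, the optimal $\zeta$ can be taken continuous.
\item[(b)] Suppose that $b_i(x)=x_i\beta_i(x)$ and $\sigma_{ij}(x)=x_i\kappa_{ij}(x)$, and that either
\begin{enumerate}
\item[(i)] $\beta$ and $\kappa$ are locally Lipschitz on $\rr^d_+$, or
\item[(ii)] $\beta$ and $\kappa$ are continuous and $\kappa\kappa^T$ is positive definite at every point of $\rr^d_+$.
\end{enumerate}
Then $\OO$ is the closure of the set of outcomes of strict policies. In particular, $V_s(x_0)=V(x_0)$ for every bounded continuous $f$.
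\item[(c)] For every $\gamma\in(0,1)$ there is a model of the form in {\rm(b)}, satisfying Condition~\ref{cond-h}, with $d=2$, $\kappa=0$, $\beta$ locally $\gamma$-H\"older and nonincreasing prices, such that $V_s(x_0)<V(x_0)$.
\end{enumerate}
\end{thm}

The passage from a stopped-clock solution to a relaxed solution is due to Kurtz \cite{K90}. Theorem~\ref{thm-general} provides the converse. The Markov selection theory of \cite{CK} is developed for natural solutions, and Proposition~3.10 of its arXiv version gives a sufficient condition for a solution to be natural. Theorem~\ref{thm-general} needs no continuity of $\Gamma$ in time and no relation between $X$ and the support of $\Gamma$.

The theorems of \cite{KS01,KS17} construct relaxed solutions with prescribed marginals or occupation measures. Equality of relaxed and linear programming values is proved in \cite{KS17} under other hypotheses; see also \cite{Ta}. For first-order operators on $\rr^d$, decompositions of a flux into curves go back to Smirnov \cite{Sm}. Almi, Rossi and Savar\'e \cite{ARS} obtain such a decomposition, in stretched time, for continuity equations with a minimal singular flux. Here the generators are general and the law of the entire process is prescribed. Adjoining functionals of the past to the state, in order to match their laws, is an idea used by Brunick and Shreve \cite{BS} for It\^o processes.

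Time stretching is also a standard tool in singular control \cite{KM,DM,Co}. The approximation of stretched controls under Lipschitz hypotheses is close to \cite{DM}. In case (ii) pathwise stability is not available, and we use a coupling instead.

\section{The Proof of Theorem~\ref{thm-general}}

\subsection{Realizing a Feasible Measure}

In this subsection $S$ and $U'$ are compact metric spaces, and $\D'\subset C(S)$ is an algebra which contains the constants and separates points. The operator $C:\D'\to C(S\times U')$ is linear and satisfies the positive maximum principle for each control. Given a finite measure $\mu(dy\times du)=\eta(y,du)\mu^S(dy)$, we write
$$\bar\varphi(y)=\int\varphi(y,u)\,\eta(y,du).$$
We use the following theorem of Kurtz and Stockbridge \cite{KS98}. It is also the case of \cite[Theorem~1.8]{KS17} in which there is no singular part. The c\`adl\`ag version is provided by \cite[Theorem~4.3.6]{EK}.

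\begin{lem}\label{lem-ks}
If $\mu$ is a probability measure and $\int CG\,d\mu=0$ for all $G\in\D'$, then there is a stationary c\`adl\`ag process $Y$ with marginal $\mu^S$ such that
\begin{equation}\label{fb}
G(Y(s))-\int_0^s\overline{CG}(Y(v))\,dv
\end{equation}
is a martingale for every $G\in\D'$.
\end{lem}

We need a discounted version in which the discount rate may vanish. The regeneration and change of measure in the proof follow the treatment of constant discounting in \cite{KS98}. When the rate can vanish, part of $\mu$ may never be visited, so the conclusion is an inequality.

\begin{lem}\label{lem-real}
Let $c\in C(S\times U')$ be nonnegative. Suppose that the finite measure $\mu$ satisfies
$$\int(cG-CG)\,d\mu=G(y_0),\qquad\forall G\in\D'.$$
Then there is a c\`adl\`ag process $Y$ with $Y(0)=y_0$ for which \eqref{fb} is a martingale for every $G\in\D'$ and
\begin{equation}\label{dom}
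\ex\int_0^\infty\exp\left(-\int_0^s\bar c(Y(v))\,dv\right)\bar\varphi(Y(s))\,ds\le\int\varphi\,d\mu
\end{equation}
for every Borel function $\varphi\ge0$.
\end{lem}

\begin{proof}
{\em Step 1.} Taking $G=1$ gives $\int c\,d\mu=1$. Adjoin an isolated point $\partial$ to $S$, allow test functions to take any value there, and put
$$\hat CG(y,u)=CG(y,u)+c(y,u)\big(G(\partial)-G(y)\big),\qquad \hat CG(\partial,u)=G(y_0)-G(\partial).$$
This operator satisfies the positive maximum principle. Fix $u_0\in U'$ and let $M=1+\mu(S\times U')$. The probability measure $(\mu+\delta_{(\partial,u_0)})/M$ annihilates every $\hat CG$. Let $\hat Y$ be the stationary process given by Lemma~\ref{lem-ks}.

Let $e_1<e_2<\cdots$ be the times at which $\hat Y$ leaves $\partial$. They do not accumulate, because $\partial$ is isolated. Take $G$ with $G(\partial)=0$ and integrate $I_{\{\hat Y(s-)=\partial\}}$ against the martingale associated with $G$. Taking expectations gives
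\begin{equation}\label{exit}
\ex\sum_{e_k\le1}G(\hat Y(e_k))=G(y_0)\,\pr(\hat Y(0)=\partial)=G(y_0)/M.
\end{equation}

\medskip\noindent
{\em Step 2.} Define a measure $\pr^\circ$ on the space of c\`adl\`ag paths, with coordinate process $Y$, by
$$\ex^\circ[\Psi(Y)]=M\,\ex\sum_{e_k\le1}\Psi\big(\hat Y(e_k+\cdot)\big).$$
By \eqref{exit}, it is a probability measure under which $Y(0)=y_0$. Optional sampling at the times $e_k$ shows that $\pr^\circ$ solves the same martingale problem as $\hat Y$.

Let $\varsigma$ be the hitting time of $\partial$. The excursions of $\hat Y$ which start at different $e_k$ are disjoint. Hence stationarity gives, for positive integers $n$ and $l$,
$$\frac nM\,\ex^\circ\int_0^{\varsigma\wedge l}\bar\varphi(Y(s))\,ds\le\ex\int_0^{n+l}(I_S\bar\varphi)(\hat Y(s))\,ds=\frac{n+l}M\int\varphi\,d\mu.$$
Letting $n\to\infty$ and then $l\to\infty$, we obtain
\begin{equation}\label{cycle}
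\ex^\circ\int_0^\varsigma\bar\varphi(Y(s))\,ds\le\int\varphi\,d\mu.
\end{equation}

\medskip\noindent
{\em Step 3.} Put $L(s)=I_{\{\varsigma>s\}}\exp\int_0^s\bar c(Y(v))\,dv$. Extend $G\in\D'$ by $G(\partial)=0$, stop its martingale at $\varsigma$, and integrate by parts. This shows that
$$L(s)G(Y(s))-\int_0^sL(v)\,\overline{CG}(Y(v))\,dv$$
is a $\pr^\circ$-martingale. In particular, $L$ is a martingale of mean one. The measures $L(s)\pr^\circ$ on $\sigma(Y(v):v\le s)$ are therefore consistent, and they extend to a probability measure on the path space. Under this measure $\varsigma=\infty$, the process \eqref{fb} is a martingale, and the left side of \eqref{dom} equals the left side of \eqref{cycle}.
\end{proof}

\subsection{Application to the Space of Histories}

\begin{proof}[Proof of Theorem~\ref{thm-general}]
{\em Step 1.} Let $(\mu_0,\mu_1)$ be feasible. Take $S=E\times\HH$, $\D'=\tilde\D$ and $U'=U\cup\{o\}$, where $o$ is isolated. Under the control $o$, let $C=\tilde A$ and $c=r$. Under a control in $U$, let $C=B$ and $c=0$. The positive maximum principle holds, because decreasing coordinates of $h$ by multiplication does not leave $\HH$.

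Lemma~\ref{lem-real} applies to $\mu=\mu_0\otimes\delta_o+\mu_1$ and gives a process $(Y,\Xi)$ starting at $(x_0,\mathbf 1)$. Let $\Lambda_s$ be the restriction of $\eta((Y(s),\Xi(s)),\cdot)$ to $U$. Test functions that do not involve $h$ yield \eqref{cmp}. By \eqref{dom}, $\ex\int_0^\infty e^{-r\lambda(s)}ds<\infty$, so $\lambda(\infty)=\infty$. Thus $(Y,\Lambda)$ is a stopped-clock solution.

The test function $h_k$ shows that
$$\Xi_k(s)-1+\int_0^sq_k(Y,\Xi_0)\,\Xi_k\,d\lambda$$
is a martingale. The test function $h_k^2$, together with It\^o's formula, shows that its quadratic variation is a local martingale, and hence is zero. Therefore $\Xi_0=e^{-\lambda}$, and a change of variables gives
\begin{equation}\label{histY}
\Xi_k(s)=\exp\left(-\int_0^sq_k(Y,e^{-\lambda})\,d\lambda\right)=H^Y_k(\lambda(s)).
\end{equation}
Consequently \eqref{dom} says that $\mu_0^Y\le\mu_0$ and $\mu_1^Y\le\mu_1$.

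\medskip\noindent
{\em Step 2.} Integrate $e^{-r\lambda(s)}G(Y(s),\Xi(s))$ by parts and let $s\to\infty$. This shows that $(\mu_0^Y,\mu_1^Y)$ is feasible. With $\mu^\circ=\mu_1-\mu_1^Y\ge0$, subtraction gives
$$\int(r-\tilde A)G\,d(\mu_0-\mu_0^Y)=\int BG\,d\mu^\circ,\qquad\forall G\in\tilde\D.$$
The choice $G=1$ shows that the nonnegative measure $\mu_0-\mu_0^Y$ vanishes. It follows that $\int P(h)Bg(x,u)\,d\mu^\circ=0$ for every polynomial $P$.

Disintegrate $\mu^\circ=\pi_h\,\nu(dh)$. Polynomials are dense in $C(\HH)$, so for each $g$ we have $\int Bg\,d\pi_h=0$ for $\nu$-almost every $h$. The range of $B$ is separable, so a single null set serves for all $g$. This proves (a).

\medskip\noindent
{\em Step 3.} Let $(X,\Gamma)$ satisfy \eqref{int}, and let $G=gP$ with $P$ a monomial. The adapted process $\Pi(t)=e^{-rt}P(H(t))$ is Lipschitz with a deterministic constant, and $\Pi(0)=1$. Hence $\Pi(t)M_g(t)-\int_0^tM_g\,d\Pi$ has mean zero. After integration by parts, this reads
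\begin{equation}\label{parts}
\begin{split}
\ex\big[e^{-rt}G(X(t),H(t))\big]-G(x_0,\mathbf 1)
&=\ex\int_0^te^{-rv}(\tilde A-r)G(X(v),H(v))\,dv\\
&\quad+\ex\int_{E\times U\times[0,t]}e^{-rv}BG(x,u,H(v))\,d\Gamma.
\end{split}
\end{equation}
Dominated convergence as $t\to\infty$ gives \eqref{lp}.

To finish (b), it suffices to check that $\mu_0$ determines the law of $X$. For $q\in C(E\times[0,1])$, the integral $\int_0^tq(X(v),e^{-v})\,dv$ is a fixed Borel function of $H(t)$, by the density of the $q_k$. If $q$ vanishes on $E\times[0,e^{-T}]$, this integral has the same value $I_q(X)$ for all $t>T$. Thus the restriction of $\mu_0$ to $\{h_0<e^{-T}\}$ determines the joint law of any finite number of such $I_q(X)$. By right continuity, these functionals generate the $\sigma$-field of the path space as $q$ and $T$ vary. Since $\mu_0=\mu_0^Y$, the laws of $X$ and $X^Y$ coincide.

\medskip\noindent
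{\em Step 4.} In the setting of (c), the space $\{Bg|_F:g\in\D\}$ contains a strictly positive function. Otherwise the Hahn--Banach theorem would separate it from the open cone of such functions, and the normalized separating measure would be a circulation on $F$. Choose $g$ with $Bg\ge1$ on $F$. Then \eqref{mgp} gives
$$\ex\,\Gamma(F\times[0,t])\le2\sup|g|+t\sup|Ag|,$$
which implies \eqref{int}. Finally, $\mu^\circ\le\mu_1$ is carried by $F\times\HH$, so $\nu=0$.
\end{proof}

\begin{exm}\label{ex-nonint}
Let $E=[0,1]$, let $U$ be a single point, and take $\D=C^1[0,1]$, $A=0$, $Bg(x)=-xg'(x)$ and $x_0=1$. Here $\Gamma$ measures harvesting effort, and the catch per unit effort is proportional to the stock. As in Step~1, the test functions $x$ and $x^2$ show that every stopped-clock solution has $Y(s)=e^{-(s-\lambda(s))}$. Hence no natural process reaches $0$.

Now let $X(t)=I_{[0,1)}(t)$. Let $N$ be revealed at time $1$, with $\pr(N=n)=2^{-n}$ for $n\ge1$, and put
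$$\Gamma(dx\times dt)=2^NI_{(2^{-N},\,2^{1-N}]}(x)\,\frac{dx}x\ \delta_1(dt).$$
The mass $2^N\log2$ is finite but has infinite mean. The variable
$$\int Bg\,d\Gamma=2^N\big(g(2^{-N})-g(2^{1-N})\big)$$
is bounded and has mean $g(0)-g(1)$. Therefore $(X,\Gamma)$ is a relaxed solution, and $X$ is not natural.
\end{exm}

\section{The Proof of Theorem~\ref{thm-harvest}}

The three parts are proved in turn. Condition~\ref{cond-h} is in force throughout.

\subsection{Part (a): The Set of Outcomes}

Let $\chi$ be a concave nondecreasing $C^2$ function with $\chi(y)=y$ on $[0,1]$ which is constant on $[2,\infty)$. On $\rr^d_+$, the function $w_n=n\chi(w/n)$ agrees with an element of $\D$, and $w_n\uparrow w$. Since $y\chi'(y)\le\chi(y)$, we have
\begin{equation}\label{wn}
Aw_n\le\alpha+r'w_n\ \text{ on }\rr^d_+,\qquad 0\le-Bw_n\to-Bw\ge(1+|x|)^{a-1}\ \text{ on }\R.
\end{equation}
The last inequality follows from convexity, which gives $-Bw\ge((1+|x|)^a-1)/|x|$ for $x\ne0$.

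\begin{lem}\label{lem-compact}
Every relaxed policy gives an admissible pair. The admissible pairs form a convex compact set, and $\R$ carries no circulation.
\end{lem}

\begin{proof}
The identity \eqref{parts} does not require \eqref{int}. Apply it with $G=w_n$. By \eqref{wn} and Fatou's lemma, $\ex\int e^{-rt}d\Gamma\le w(x_0)+\alpha/r$. The first assertion now follows from Theorem~\ref{thm-general}(b).

For an admissible pair, $G=1$ shows that $\mu_0$ has mass $1/r$. Taking $G=w_n$ and using Fatou's lemma again gives
$$(r-r')\int w\,d\mu_0+\int(1+|x|)^{a-1}\,d\mu_1\le w(x_0)+\alpha/r.$$
Since $z\le|x|$ on $\R$, the admissible pairs are tight and have bounded mass. The constraints \eqref{lp} are linear and have bounded continuous integrands, so the set is convex and compact. Finally, \eqref{wn} and Fatou's lemma show that no probability measure on $\R$ annihilates all the $Bw_n$.
\end{proof}

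\begin{prop}\label{prop-equiv}
The outcome of an admissible pair is the outcome of a stopped-clock policy with $\zeta(0)=0$. If $\mu_1$ is carried by $\{z=0\}$, then $\zeta$ can be taken continuous. Conversely, the outcome of any stopped-clock policy is the outcome of a relaxed policy.
\end{prop}

\begin{proof}
Apply Theorem~\ref{thm-general}(a) to the pair. By Lemma~\ref{lem-compact}, $\mu^\circ=0$. For almost every $s$ we have $Y(s)\in\rr^d_+$, and $\Lambda_s$ is carried by $\{u:(Y(s),u)\in\R\}$. By \eqref{wn}, each $e^{-r\lambda}(w_n(Y)+\alpha/r)$ is a nonnegative supermartingale. The maximal inequality, followed by $n\to\infty$, shows that $Y$ stays in $\rr^d_+$ and is bounded on bounded intervals.

The correspondence between martingale problems and characteristics \cite[Theorem~II.2.42]{JS} now shows that $Y$ is a special semimartingale. Its drift rate is $pb(Y)-\int\theta\,d\Lambda_s$, and its continuous martingale part has covariance rate $p\,\sigma\sigma^T(Y)$. Its jump measure has compensator
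$$\int_{\{z>0\}}z^{-1}\delta_{-z\theta}(dy)\,\Lambda_s(d\theta\times dz)\,ds.$$
This compensator integrates $|y|$ at rate at most $1$. The jumps are therefore locally summable and componentwise nonpositive. Put
$$\zeta(s)=\int_0^s\!\!\int_{\{z=0\}}\theta\,d\Lambda_v\,dv-\sum_{0<v\le s}\Delta Y(v).$$
On an extension of the probability space, the continuous martingale part can be written as $\int\sqrt p\,\sigma(Y)\,dW$; see \cite[Section~II.7]{IW}. Then \eqref{ssde} holds. The compensator of $\zeta$ is $\int_0^s\int\theta\,d\Lambda_v\,dv$, and the integrand in \eqref{mclock} is predictable by \eqref{histY}. Hence the outcomes agree. If $\mu_1$ is carried by $\{z=0\}$, there are no jumps.

Conversely, given a stopped-clock policy, put $\theta(s)=d\zeta/d|\zeta|$. Let $\Gamma$ be the image of $d|\zeta|$ under
$$s\mapsto\big(Y(s-),\,\theta(s),\,|\Delta\zeta(s)|,\,\lambda(s)\big).$$
By It\^o's formula, the expression \eqref{mgp} for $(X^Y,\Gamma)$ equals $\int_0^{\tau(t)}\sqrt p\,\nabla g(Y)^T\sigma(Y)\,dW$. Its quadratic variation is bounded by a constant times $t$, so it is a mean zero martingale. This relaxed policy has the required outcome.
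\end{proof}

The three sets of outcomes thus coincide. They are convex and compact by Lemma~\ref{lem-compact}, and nonempty because $X\equiv0$, $Z\equiv x_0$ is a strict policy. The revenue is continuous on $\OO$, so its maximum is attained.

Marginals of admissible pairs satisfy the program without $h$, which gives $V\le V_{lp}$. Steps~1 and~2 of the proof of Theorem~\ref{thm-general}, and the proof of Proposition~\ref{prop-equiv}, remain valid with $h$ deleted. They turn every admissible pair of that program into a stopped-clock policy with the same revenue. Hence $V=V_{lp}$.

Finally, suppose that the prices are nonincreasing, and take an optimal admissible pair. Spread the mass of $\mu_1$ at each point $(x,\theta,z,h)$ uniformly over the points $(x-vz\theta,\theta,0,h)$, $0\le v\le1$. By \eqref{genB} the pair remains admissible, and its revenue does not decrease. Proposition~\ref{prop-equiv} gives an optimal policy with continuous $\zeta$. This completes the proof of (a).

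\subsection{Part (b): Approximation by Strict Policies}

Strict outcomes belong to the compact set $\OO$, so it remains to prove the following.

\begin{prop}\label{prop-dense}
Under {\rm(i)} or {\rm(ii)}, the outcome of every stopped-clock policy $(Y,p,\zeta)$ with $\zeta(0)=0$ is a limit of outcomes of strict policies.
\end{prop}

The idea is to restart the clock briefly whenever a small amount has been harvested. This perturbs the population, and a coupling keeps the perturbation small. In case (ii) we use the reflection coupling of Lindvall and Rogers \cite{LR}, with the noise split as in Priola and Wang \cite{PW}.

We also use the existence theorem of Jacod and M\'emin \cite{JM} in the following form. Suppose that the coefficients of an It\^o equation are bounded, predictable in $(\omega,s)$ and continuous in the unknown. Then the equation has a solution on an extension of the filtered probability space on which all the original martingales remain martingales.

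\begin{proof}
{\em Step 1.} Put $\beta^*_i=\beta_i-\frac12\sum_j\kappa_{ij}^2$ and
$$\xi(s)=\int_0^sp\,\beta^*(Y)\,dv+\int_0^s\sqrt p\,\kappa(Y)\,dW.$$
Below, products and exponentials of vectors are taken componentwise. It\^o's formula gives
$$Y=e^\xi N,\qquad N(s)=x_0-\int_0^se^{-\xi}\,d\zeta.$$
Thus $N$ is nonincreasing and $0\le N\le x_0$.

Fix an integer $k\ge1$ and numbers $\delta,\e\in(0,1)$. Let
$$T=\inf\{s:s+\|\xi(s)\|\ge k\},\qquad K=\{x:0\le x\le e^{k+1}x_0\}.$$
Set $S_0=0$ and $S_{j+1}=\inf\{s>S_j:|N(S_j)-N(s)|\ge\delta\}$. At most $|x_0|/\delta$ of the times $S_1,S_2,\dots$ are finite. Call the components of $\bigcup_{j\ge1}[S_j,S_j+\e)$ {\em windows}. There are at most $|x_0|/\delta$ windows, their total length is at most $\e|x_0|/\delta$, and their endpoints are stopping times. Define $p'=1$ on the windows and $p'=p$ elsewhere.

\medskip\noindent
{\em Step 2.} In case (i), put $\rho=0$ and $\hat\kappa=\kappa$. In case (ii), choose $\rho>0$ such that $\kappa\kappa^T\ge\rho^2I$ on $K$, and put $\hat\kappa=(\kappa\kappa^T-\rho^2I)^{1/2}$ there. In both cases there are $\delta_0\in(0,1]$ and $L\ge0$ such that
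\begin{equation}\label{key}
2\|D\|\,\|\beta^*(y')-\beta^*(y)\|+\|\hat\kappa(y')-\hat\kappa(y)\|^2\le2\rho^2+4L\|D\|^2
\end{equation}
whenever $\|D\|\le\delta_0$ and both $y$ and $y'=e^Dy$ lie in $K$. This follows from the Lipschitz property in case (i) and from uniform continuity in case (ii).

After extending the space, there are independent Brownian motions $W^1$ and $W^2$ such that, up to time $T$,
$$d\xi=p\,\beta^*(Y)\,ds+\sqrt p\,\big(\rho\,dW^1+\hat\kappa(Y)\,dW^2\big).$$
We construct a process $\xi'$ with $\xi'(0)=0$. Write
$$D=\xi'-\xi,\qquad Y'=e^{\xi'}N,\qquad T'=T\wedge\inf\{s:\|D(s)\|\ge\delta_0\}.$$
Up to time $T'$, both $Y$ and $Y'$ lie in $K$, and we require
\begin{equation}\label{couple}
d\xi'=p'\beta^*(Y')\,ds+\sqrt{p'}\,\big(\rho\,Q\,dW^1+\hat\kappa(Y')\,dW^2\big).
\end{equation}
Here $Q=I-2DD^T/\|D\|^2$ outside the windows when $D\ne0$, and $Q=I$ otherwise.

On a window, the theorem of Jacod and M\'emin applies directly. Between windows, apply it successively up to the times at which $\|D\|$ falls to $1/n$, $n=1,2,\dots$. If these times accumulate before the next window and before $T'$, then $D$ converges to $0$ there, because its coefficients are bounded. Whenever $D=0$ outside the windows, keep $D=0$ until the next window. This solves \eqref{couple}, since $p'=p$ there.

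After $T'$, freeze $N$, take $p'=1$, and continue $\xi'$ with drift $\beta^*(Y')$ and noise coefficient $\kappa(Y')$. The same existence theorem applies locally. There is no explosion, because $e^{-rs}(w(Y')+\alpha/r)$ is then a local supermartingale, so that the coefficients stay bounded on bounded intervals.

Since $Q$ is orthogonal, $\xi'$ has covariance rate $p'\kappa\kappa^T(Y')$. By It\^o's formula, $(Y',p',\zeta')$ is a stopped-clock policy, where
$$d\zeta'=I_{[0,T']}\,e^D\,d\zeta,\qquad|\zeta'(\infty)|\le e^{k+1}|x_0|.$$

\medskip\noindent
{\em Step 3.} We claim that, for fixed $k$ and $\delta$, as $\e\to0$,
\begin{equation}\label{close}
\sup_{s\le T'}\|D(s)\|\to0\ \text{ in probability},\qquad\pr(T'=T)\to1.
\end{equation}
Put $\omega_D=D/\|D\|$. The function $\|D\|^{1/2}$ has gradient $\frac12\|D\|^{-1/2}\omega_D$ and Hessian $\frac12\|D\|^{-3/2}(I-\frac32\omega_D\omega_D^T)$. Outside the windows, and while $D\ne0$, the martingale part of $D$ is driven by
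$$\sqrt p\,\Big(-2\rho\,\omega_D\omega_D^T\,dW^1+\big(\hat\kappa(Y')-\hat\kappa(Y)\big)\,dW^2\Big).$$
The drift of $\|D\|^{1/2}$ is therefore at most
$$\frac p4\,\|D\|^{-3/2}\Big(2\|D\|\,\|\beta^*(Y')-\beta^*(Y)\|+\|\hat\kappa(Y')-\hat\kappa(Y)\|^2-2\rho^2\Big),$$
which by \eqref{key} is at most $L\|D\|^{1/2}$. Hence the bounded process $F(s)=e^{-Ls}\|D(s)\|^{1/2}$, stopped at $T'$, is a supermartingale between windows.

On an initial part $[u,v]$ of a window, $F(v)-F(u)\le\|D(v)-D(u)\|^{1/2}$. Before $T'$ the coefficients are bounded, so the right side has expectation $O(\e^{1/4})$. The number of windows is bounded. Thus $\ex F(\varsigma)\le C_{k,\delta}\,\e^{1/4}$ for every stopping time $\varsigma\le T'$. Stopping when $\|D\|$ reaches a level $l\in(0,\delta_0]$ gives
$$\pr\Big(\sup_{s\le T'}\|D(s)\|\ge l\Big)\le e^{Lk}\,l^{-1/2}\,C_{k,\delta}\,\e^{1/4},$$
and \eqref{close} follows.

\medskip\noindent
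{\em Step 4.} Let $\lambda'$ be the clock of $p'$ and $\tau'$ its inverse as in \eqref{tc}. Put $X'=Y'\circ\tau'$ and $Z'=\zeta'\circ\tau'$. The martingale part of $Y'$ is constant wherever $\lambda'$ is constant. Its time change is therefore a continuous local martingale with covariance rate $\sigma\sigma^T(X')$, and $(X',Z')$ is a strict policy.

As a strict policy, it sells everything taken during one stop of the clock at a single price. Precisely, let $(\mu_0',m')$ be its outcome, let $H'$ be the history of $X'$, and put $\underline s=\inf\{v:\lambda'(v)=\lambda'(s)\}$. Then
\begin{equation}\label{mprime}
m'_i(\Phi)=\ex\int_{[0,T']}e^{-r\lambda'(s)}\,\Phi\big(Y'(\underline s-),H'(\lambda'(s))\big)\,e^{D_i(s)}\,d\zeta_i(s).
\end{equation}
For $s\le T'$, the process $\xi'$ is constant on $[\underline s,s]$. Moreover, no $S_j$ with $j\ge1$ lies in $[\underline s,s)$, because the clock runs immediately after each $S_j$. Hence $|N(\underline s-)-N(s-)|\le\delta$, and so
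\begin{equation}\label{price}
|Y'(\underline s-)-Y'(s-)|\le e^{k+1}\delta.
\end{equation}

\medskip\noindent
{\em Step 5.} Fix a metric on $\HH$. Let $\Phi$ be a function on $\rr_+^d\times\HH$ with $|\Phi|\le1$ and Lipschitz constant $1$. We have $\int_0^{T'}|p'-p|\,ds\le\e|x_0|/\delta$. Together with \eqref{close} and \eqref{histY}, this shows that, as $\e\to0$,
$$\big(\lambda',\,Y',\,H'\circ\lambda',\,e^{D_i}\big)\ \text{ approaches }\ \big(\lambda,\,Y,\,H^Y\circ\lambda,\,1\big)$$
uniformly on $[0,T']$, in probability. Also $|\zeta(T)|\le e^k|x_0|$. Bounded convergence, \eqref{mprime} and \eqref{price} now give
\begin{align*}
\limsup_{\e\to0}|m_i'(\Phi)-m_i(\Phi)|&\le e^{2k+2}|x_0|\,\delta+\ex\int_{(T,\infty)}e^{-r\lambda}\,d|\zeta|,\\
\limsup_{\e\to0}|\mu_0'(\Phi)-\mu_0(\Phi)|&\le\frac2r\,\ex\big[e^{-r\lambda(T)}\big].
\end{align*}
Let $\delta\to0$ and then $k\to\infty$. We have $T\uparrow\infty$ and $\lambda(\infty)=\infty$, and $m$ is finite by part (a). Both right sides therefore tend to zero. Bounded Lipschitz functions generate the weak topology, so the proposition follows.
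\end{proof}

\subsection{Part (c): A Model with a Gap}

Fix $\gamma\in(0,1)$. Take $d=2$, $x_0=(1,1)$, $\kappa=0$ and
$$\beta_1=0,\qquad\beta_2(x)=-x_1+c\,\operatorname{sgn}(x_2-1)\,|x_2-1|^\gamma(3-x_2),\qquad f(x)=\big((1-x_1)^+,\,1\big).$$
The first species suppresses the second, which has a critical size equal to $1$. The drift $x_2\beta_2(x)$ is bounded above, so Condition~\ref{cond-h} holds.

Let $v_0=V_s((0,1))$, which is finite by part (a). When $x_1=0$ and $1\le x_2\le2$, the drift of the second species is at least $c(x_2-1)^\gamma$. There is thus an unharvested solution from $(0,1)$ which reaches $(0,2)$ by time $1/(c(1-\gamma))$. Harvesting everything at that moment shows that
$$v_0\ge2\exp\left(-\frac r{c(1-\gamma)}\right).$$
Fix $c$ so large that $v_0>1$.

From $x_0$, a stopped-clock policy can remove the first species continuously in zero time. This earns $\int_0^1(1-y)\,dy=\frac12$, and any strict policy from $(0,1)$ can follow. By part (a),
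$$V(x_0)\ge v_0+\tfrac12.$$

Now take a strict policy. On the event $\{X_1(0)=0\}$, the whole of the first species is sold at the price $f_1(x_0)=0$. The remainder is a strict policy from $(0,1)$, so the conditional revenue is at most $v_0$.

On the event $\{X_1(0)>0\}$, we have $\beta_2(X(0))<0$. By right continuity, $X_2(t)<1$ for all small $t>0$. Below $1$ the drift of $X_2$ is nonpositive, so $X_2$ never returns to $1$ and never grows. The second species therefore yields at most $1$. The first yields at most $\frac12$, because $X_1$ and $f_1$ are both nonincreasing. Consequently
$$V_s(x_0)\le\max\{v_0,\tfrac32\}<v_0+\tfrac12\le V(x_0).$$
This proves (c) and completes the proof of Theorem~\ref{thm-harvest}. \qed

\medskip
In this example a strict harvester must choose between removing the first species at once and receiving its rising price. An instantaneous continuous harvest, of the kind found in \cite{SZ}, achieves both. Part (b) shows that this advantage does not affect the value when the per capita coefficients are locally Lipschitz, or are continuous with nondegenerate noise.

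\end{document}
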